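# The recovery limits of survey propagation for compressed sensing with ℓ₀-norm regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate Survey Propagation (ASP) with an ℓ₀ penalty was found by Barbier, Lucibello, Saglietti, Krzakala and Zdeborová to outperform the LASSO on Gauss–Bernoulli signals. We study how far this advantage extends, for noiseless Gaussian measurements, positive Parisi parameters, and the large-system limit described by state evolution. For signals with entries in {0, ±1} and density ρ ≥ ρ_c = 1/(1+2e^{−3/2}) = 0.691…, we prove that ASP fails at every rate α < 1, however its penalty and Parisi parameter are scheduled. The LASSO compresses these signals at every density below one. The value ρ_c is sharp: below it, one tuning rule recovers all signal laws with second moment at most one at some common rate α < 1. For ρ ≥ 4/5 the failure persists with any finite number of steps of replica symmetry breaking. Finally, on Gauss–Bernoulli signals, a ridge term negligible next to the ℓ₀ penalty and a diverging Parisi parameter bring ASP to the error of Bayes-optimal message passing.

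## I. Introduction

Compressed sensing asks for a vector with ρN non-zero entries out of N, given αN linear measurements. With a Gaussian matrix, exhaustive search succeeds for every α > ρ. The LASSO, which replaces the ℓ₀-norm by the ℓ₁-norm, needs a larger rate α_{ℓ₁}(ρ). This rate is below one for every ρ < 1 and does not depend on the amplitudes of the signal [2,3]. If the signal law is known, Bayes-optimal Approximate Message Passing (AMP) can do better [4], and it is optimal among first-order methods [5].

Barbier et al. [1] attack the ℓ₀ cost directly with ASP [6,7], a message-passing scheme built on one step of replica symmetry breaking (1RSB). For Gauss–Bernoulli signals they find a threshold between those of the LASSO and Bayes-optimal AMP, without using the signal law. Other non-convex penalties have since been treated by related methods [8,9].

The closest earlier results on unfavourable signals are those of Donoho, Johnstone and Montanari [10] and Zheng et al. [11]. They concern AMP with a prescribed or optimally tuned thresholding function, and show that non-convex thresholding gains little or nothing in the worst case. They do not cover ASP, whose denoiser is smoothed by a variance that evolves with the iteration. On the positive side, Antenucci et al. [6] conjectured, for low-rank estimation, that a Parisi parameter restoring the Nishimori condition yields the Bayes-optimal error.

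We give a lower bound and two constructions. The lower bound exhibits a barrier in the state evolution that no schedule crosses. It makes ASP strictly worse than the LASSO on ternary signals for all 0.63 ≤ ρ < 1, and rules out any compression for ρ ≥ ρ_c. A slightly weaker barrier holds at every depth of replica symmetry breaking. The first construction shows that ρ_c is exact for ASP. The second closes the gap to Bayes-optimal AMP in the phase diagram of [1] by adding a vanishing ridge.

## II. The model

We observe **y** = **Fx**ₒ, where **F** is M × N with i.i.d. N(0, 1/N) entries and M/N → α. The entries of **x**ₒ are independent copies of a variable X of finite variance, with density ρ = P(X ≠ 0) < 1. Two laws play a special role:

$$\text{ternary: }(1-\rho)\delta_0+\tfrac\rho2(\delta_1+\delta_{-1}),\qquad \text{Gauss–Bernoulli: }(1-\rho)\delta_0+\rho\,\mathcal N(0,1).$$

The cost is ½‖**y** − **Fx**‖² + λ‖**x**‖₀.

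Throughout, Z is standard normal, with density φ and upper tail Q, and φ_r is the centred Gaussian density of variance r. We write mmse(σ²) for the least mean squared error in estimating X from X + σZ. The LASSO threshold is [2,3]

$$\alpha_{\ell_1}(\rho)=\min_{b\ge0}\big\{\rho(1+b^2)+2(1-\rho)[(1+b^2)Q(b)-b\varphi(b)]\big\}<1. \tag{1}$$

We set ω_c = 2e^{−3/2}, so that ρ_c = 1/(1+ω_c).

## III. Algorithms for ℓ₀-norm compressed sensing

### A. Approximate Survey Propagation

ASP is built on the potential

$$\Phi(B)=\frac1s\log \mathbb E_Z\exp\Big[s\Big(\frac{h^2}{2A_1}-\lambda\Big)_+\Big],\qquad h=B+\sqrt{A_0}\,Z. \tag{2}$$

The *survey* at B is the law of x = (h/A₁)·1(h² > 2λA₁) when Z is reweighted by this exponential. Its mean is Φ′(B). Let V₀ and V be the averages of the survey variance and of Φ″ at the previous iteration. With the current s, the update is

$$V_1=V-sV_0,\qquad A=\frac{\alpha}{1+V},\qquad A_1=\frac{\alpha}{1+V_1},\qquad A_0=\frac{A_1-A}{s}. \tag{3}$$

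This is the update of [1,7], in the form dictated by the 1RSB free energy. The displayed formulas for A₀ and V₀ in [1] contain misprints.

A *schedule* is any sequence s_t, λ_t > 0 that keeps 1+V₁ > 0. It may depend arbitrarily on the signal law, so it includes annealing with the zero-complexity rule of [1] whenever that rule returns a positive s. We start from the zero estimate, any V ≥ 0 and any V₀ > 0. (The value V₀ = 0 is preserved by the update and gives hard-thresholding AMP.)

Put u = B/A, v = h/A₁, κ = sA₁, θ² = 2λ/A₁ and τ² = A₀/(AA₁) = V₀/α. Completing the square shows that the survey is the law of x = v·1(|v| > θ), where v has density proportional to

$$\varphi_{\tau^2}(v-u)\,w(v),\qquad w(v)=e^{\kappa(\theta^2-v^2)_+/2}. \tag{4}$$

Any κ, θ > 0 can be obtained by taking s = 1/[A(τ²+1/κ)] and λ = κθ²/(2s). The width τ, however, is inherited from the previous iteration.

With η_t(u) = E[x | u] and **z**⁰ = 0, the iteration reads

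$$\mathbf z^t=\mathbf y-\mathbf F\hat{\mathbf x}^{t-1}+\frac{\mathbf z^{t-1}}{\alpha N}\sum_i\eta_{t-1}'(u_i^{t-1}),\qquad \mathbf u^t=\hat{\mathbf x}^{t-1}+\frac{\mathbf F^{\mathsf T}\mathbf z^t}{\alpha},\qquad \hat{\mathbf x}^t=\eta_t(\mathbf u^t).$$

Its state evolution starts at E₀ = E X² and, with u = X + σ_tZ, is

$$\sigma_t^2=\frac{E_{t-1}}\alpha,\quad \tau_t^2=\frac{V_0^{t-1}}\alpha,\quad E_t=\mathbb E(\eta_t(u)-X)^2,\quad V_0^t=\mathbb E\,\mathrm{Var}(x\mid u). \tag{5}$$

Each η_t is Lipschitz. Hence, by [12, Theorem 1], ‖**x̂**ᵗ − **x**ₒ‖²/N → E_t almost surely for every fixed t, when the scalar parameters take their state-evolution values. All our theorems concern E_t.

We also consider K steps of replica symmetry breaking. Take 0 < s₁ ≤ … ≤ s_K, variances Δ_k > 0, and A^{(k−1)} = A^{(k)} − s_kΔ_k > 0. Define

$$\Phi_K(h)=\Big(\frac{h^2}{2A^{(K)}}-\lambda\Big)_+,\qquad \Phi_{k-1}(h)=\frac1{s_k}\log\mathbb E\,e^{s_k\Phi_k(h+\sqrt{\Delta_k}Z)}.$$

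The survey is the law of Φ_K′(h_K), where h₀ = A^{(0)}u and each increment of h is reweighted by its exponential. Put τ_k² = Δ_k/(A^{(k−1)}A^{(k)}) and τ² = Σ_kτ_k². The usual K-step update sets ατ_k² equal to the k-th overlap increment, so that τ² = V₀/α. We call *K-step ASP* any iteration (5) with these surveys. Only this total variance is constrained. All other parameters, including K, may change at each iteration.

### B. Recovery limits

**Theorem 1.** *Let X be ternary and α < min{1, ρ/ρ_c}. There is e(α,ρ) > 0 such that ASP has E_t ≥ e(α,ρ) for all t, all schedules and all initial V₀ > 0.*

Taking b = 0.3 in (1) gives α_{ℓ₁}(ρ) ≤ 1.09ρ + 0.605(1−ρ), which is less than ρ/ρ_c for ρ ≥ 0.63. At ρ = 0.7, for instance, the LASSO succeeds at α = 0.95 and ASP fails at every α < 1. At ρ = 0.6, ASP needs α ≥ 0.867 on ternary signals, against the value 0.83 reported in [1] for Gaussian amplitudes.

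**Theorem 2.** *For every ρ < ρ_c there are α < 1, an initial V₀, and constants κ, θ with the following property. The rule κ_t = κ/τ_t², θ_t = θτ_t gives E_t → 0 geometrically, uniformly over all laws with P(X ≠ 0) ≤ ρ and E X² ≤ 1.*

**Theorem 3.** *Let X be ternary and α < min{1, 5ρ/4}. The conclusion of Theorem 1 holds for K-step ASP, with a bound independent of K.*

### C. A vanishing ridge

Add ‖**x**‖²/(2s) to the cost. This replaces A₁ by A₁ + 1/s in (2) and in the definition of x, and leaves (3) unchanged. The ℓ₀+ℓ₂ cost is classically associated with Gauss–Bernoulli maximum a posteriori estimation [13]. In the limit below, its survey becomes the whole scalar posterior.

**Theorem 4.** *Let X be Gauss–Bernoulli and α > ρ. Start from V₀ = ρ and V₁ = ρ/(α−ρ), and use a constant s and the constant penalty*

$$\lambda=\frac1s\log\Big[\frac{1-\rho}{\rho}\sqrt{s(\alpha-\rho)}\Big].$$

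*For every fixed t, E_t → e_t as s → ∞, where e₀ = ρ and e_t = mmse(e_{t−1}/α).*

The sequence e_t is the error of Bayes-optimal AMP. The error can therefore be made arbitrarily small above the threshold sup_σ mmse(σ²)/σ² of that algorithm. This is optimal: by [5, Theorem 1], no t-iteration method that alternates products by **F**, **F**ᵀ with fixed Lipschitz coordinatewise maps has limiting error below e_t. The ratio of the ridge to λ is of order 1/log s, so in the limit the ridge only breaks ties between equally sparse solutions.

Theorems 1 and 3 are proved in Sec. IV, and Theorems 2 and 4 in Apps. B and C.

## IV. Analysis of the state evolution

We follow T = σ² + τ². By (5),

$$\alpha T_{t+1}=\mathbb E(x-X)^2=\rho R_1+(1-\rho)R_0,\qquad R_j=\mathbb E[(x-X)^2\mid X=j], \tag{6}$$

where X is ternary throughout this section. Thus T measures the error of a typical state of the survey.

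The barrier has a simple origin. Favouring zeros helps only if the signal law, blurred to variance T, is peaked at the origin. At T = 1/3, the blurred ternary law has non-negative second derivative there exactly when ρ ≥ ρ_c.

### A. The survey as a killed random walk

Put θ² = 2λ/A^{(K)} and define

$$\psi_K(u)=(\lambda-A^{(K)}u^2/2)_+,\qquad e^{s_k\psi_{k-1}}=\varphi_{\tau_k^2}*e^{s_k\psi_k}.$$

Each ψ_k is non-negative, even and non-increasing in |u|. Completing the square at each level gives Φ_k(A^{(k)}u) = A^{(k)}u²/2 + ψ_k(u) + const. It also shows that the reweighted chain u_k = h_k/A^{(k)} has density

$$\exp\sum_{k=1}^K s_k[\psi_k(u_k)-\psi_{k-1}(u_{k-1})]$$

relative to the Gaussian walk from u₀ = u with step variances τ_k². On {|u_K| > θ} we have ψ_K = 0, and this density equals ∏_{k<K}(1−f_k(u_k)), where

$$f_k=1-e^{-(s_{k+1}-s_k)\psi_k}\quad(0\le k<K,\ s_0=0).$$

Set f_K(u) = 1(|u| ≤ θ). We can therefore sample x by running the *unweighted* walk X, u₀, …, u_K = v and marking it as killed at step k with probability f_k(u_k). Then x = 0 if the walk was killed, and x = v otherwise. Expectations below refer to this walk. In particular,

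$$R_0\le T,\qquad R_1\ge\mathbb E\min(1,TZ^2). \tag{7}$$

Let ν_k = Var(u_k − X), r_k = T − ν_k and S_k = ∏_{j<k}(1−f_j(u_j)). Write E_ω for integration with X drawn from the unnormalized measure ωδ₀ + ½(δ₁+δ₋₁). Killing changes the squared error by X² − (v−X)² = 2Xv − v². Hence

$$R_1+\omega R_0=(1+\omega)T+\sum_{k=0}^K\Gamma_k,\qquad \Gamma_k=\mathbb E_\omega\big[S_kf_k(u_k)(2Xu_k-u_k^2-r_k)\big]. \tag{8}$$

Under E_ω, let p_k be the density of u_k, and let

$$m_k(u)=\mathbb E_\omega[X\mid u_k=u]=\frac{\sinh(u/\nu_k)}{\cosh(u/\nu_k)+\omega e^{1/(2\nu_k)}}.$$

The following lemmas are proved in App. A by classical total-positivity arguments [14]. Monotonicity refers to u > 0.

**Lemma 1.** *For k < K, f_k(u)e^{u²/(2r_k)} is non-decreasing. With g(u) = u − η(u), the ratio g(u)/u is non-negative and non-increasing, and e^{u²/(2τ²)}g(u)/u is non-decreasing.*

**Lemma 2.** *The function S̄_k(u) = E_ω[S_k | u_k = u] is even and non-decreasing, and E_ω[S_kXu_k | u_k] ≥ S̄_k(u_k) u_k m_k(u_k).*

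**Lemma 3.** *For c > 0, the set {u > 0 : c·u·m_k(u) − u² − r_k > 0} is an interval, possibly empty.*

We also use the classical relation with the three-dimensional Bessel process. Let Ê_b refer to the chain on (0,∞) started at b whose step of variance ν has density (c/b)[φ_ν(c−b) − φ_ν(c+b)] in c. This chain is the norm of a Gaussian walk in ℝ³, and it is stochastically increasing in its starting point. For a Gaussian walk started at b > 0 and any function G of its absolute values up to step k, summing over signs gives

$$\mathbb E_b[G\,u_k]=b\,\hat{\mathbb E}_b[G]. \tag{9}$$

### B. 1RSB *Ansatz*

**Proposition 1.** *If K = 1 and T ≥ 1/3, then R₁ ≥ 1/3 and R₁ + ω_cR₀ ≥ (1+ω_c)/3.*

*Proof.* Since (1+ω_c)/3 < 1/2, both claims hold whenever R₁ ≥ 1/2. If T ≥ 1, then (7) gives R₁ ≥ 1 − 2φ(1) > 1/2. If θ > √3, then x = 0 or |x| > √3, so R₁ ≥ (√3−1)² > 1/2.

Assume therefore that T < 1 and θ ≤ √3, and choose

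$$\omega=(1/T-1)\,e^{-1/(2T)}\le\omega_c .$$

We show that Γ₀ and Γ₁ in (8) are non-negative.

*Two inequalities at the end of the walk.* For every b > 0,

$$\mathbb E_\omega[1(|v|\le b)(X^2-T)]\ge0,\qquad \mathbb E_\omega[1(|v|\le b)(2Xv-v^2)]\ge0. \tag{10}$$

The first follows from P(|1+√T Z| ≤ b) ≥ e^{−1/(2T)}P(|√T Z| ≤ b), which is the inequality cosh ≥ 1 after a Gaussian shift.

For the second, m₁(v) = sinh(v/T)/[cosh(v/T) + 1/T − 1] has slope 1 at the origin. By Lemma 3, 2v·m₁(v) − v² is first positive and then non-positive. Its full integral against p₁ is

$$1-(1+\omega)T=(1-T)(1-e^{-1/(2T)})>0,$$

so all its partial integrals are non-negative.

*The term Γ₁.* With y = √3/T ≥ √3, the inequality 2m₁(√3) > √3 reads

$$2\sinh y-\sqrt3\cosh y-y+\sqrt3>0.$$

It holds at y = √3 because tanh√3 > √3/2. The left side is non-decreasing because 2cosh y − √3 sinh y ≥ 1. Hence 2v·m₁(v) − v² ≥ 0 for |v| ≤ θ, and Lemma 2 gives Γ₁ ≥ 0.

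*The term Γ₀.* Here f₀ = J/(1+J), with J = φ_{τ²} ∗ (w−1). Put D(u) = 2u·m₀(u) − u² − τ² and a = σ²/T. Given X and v, the variable u − X has mean a(v−X) and variance a(1−a)T. Consequently

$$\int Jp_0D=\mathbb E_\omega\Big[(w(v)-1)\big\{a^2(2Xv-v^2)+(1-a^2)(X^2-T)\big\}\Big]\ge0.$$

The sign follows from (10), since w − 1 is a positive mixture of indicators of centred intervals.

Let I(b) = ∫_{|u|≤b} p₀D. By Lemma 3, I first decreases from 0, then increases, then decreases to 1 − (1+ω)T > 0. So there is b₁ with I ≤ 0 before b₁ and I ≥ 0 after it. Since −J′ ≥ 0 and (1+J)^{−2} is non-decreasing,

$$\Gamma_0=\int_0^\infty I(b)\,\frac{-J'(b)}{(1+J(b))^2}\,db\ \ge\ \frac{1}{(1+J(b_1))^2}\int Jp_0D\ \ge\ 0 .$$

*Conclusion.* By (8), R₁ + ωR₀ ≥ (1+ω)T, and R₀ ≤ T then gives R₁ ≥ T. Moreover, (1+ω)T = T + (1−T)e^{−1/(2T)} increases on (0,1] and equals (1+ω_c)/3 at T = 1/3. Since ω ≤ ω_c, both claims follow. ∎

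### C. K-step *Ansatz*

**Proposition 2.** *For every K, if T ≥ 2/9, then R₁ ≥ 2/9 and R₁ + R₀/4 ≥ 5/18.*

*Proof.* If T ≥ 1/3, then (7) gives

$$R_1\ge\mathbb E\min(1,Z^2/3)=\tfrac13\big[1-2\sqrt3\,\varphi(\sqrt3)+4Q(\sqrt3)\big]=0.286\ldots>\tfrac5{18}.$$

Let 2/9 ≤ T ≤ 1/3 and ω = 1/4. By (7) and (8), it suffices to prove Σ_kΓ_k ≥ 0. Individual terms can now be negative, because of walks killed far from the origin. We first control those walks over all levels together.

*Distant walks.* Put ℓ(u) = 1.05(|u|−3/2)₊ and χ = Σ_kS_kf_k(u_k) = 1 − ∏_k(1−f_k(u_k)). Then

$$\sum_k\mathbb E_\omega[S_kf_kXu_k\,\ell(u_k)]=\sum_k\hat{\mathbb E}_1[S_kf_k\,\ell(u_k)]\le\hat{\mathbb E}_1[\chi\,\ell(v)]\le\hat{\mathbb E}_1[\chi]\;\hat{\mathbb E}_1[\ell(v)].$$

The equality is (9). The first inequality holds because ℓ(u_k) is a submartingale of the Bessel chain. The second is Harris's inequality: a stochastically increasing chain is an increasing function of independent uniform variables, and χ decreases in the path while ℓ(v) increases.

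By (9) again, Ê₁[χ] = Σ_k E_ω[S_kf_kXu_k]. By (9) and the convexity of b ↦ (1+b)(b−½)₊,

$$\hat{\mathbb E}_1[\ell(v)]\le1.05\,\mathbb E\Big[\Big(1+\tfrac Z{\sqrt3}\Big)\Big(\tfrac Z{\sqrt3}-\tfrac12\Big)_+\Big]=1.05\Big[\frac{\varphi(\sqrt3/2)}{\sqrt3}-\frac{Q(\sqrt3/2)}6\Big]<0.14 .$$

Replacing the factor 2 in each Γ_k by 1.86 + ℓ(u_k) therefore does not increase their sum. Lemma 2 now gives

$$\sum_k\Gamma_k\ge\sum_k\int f_k\bar S_k\,p_kD_k,\qquad D_k(u)=(1.86+\ell(u))\,u\,m_k(u)-u^2-r_k. \tag{11}$$

*Each term of (11) is non-negative.* For u ≥ 3/2, since ν_k ≤ 1/3,

$$m_k(u)\ge\frac{1-e^{-9}}{1+e^{-9}+e^{-3}/2}>0.97 .$$

Hence D_k(u) ≥ (0.97·1.86 − 1.5)u − 1/3 > 0 there. Lemma 3, applied on (0, 3/2] with c = 1.86, shows that D_k is non-positive up to some b_k ≥ 0 and positive afterwards.

Let q = E_ω[X² | v = 0] = (1 + e^{1/(2T)}/4)^{−1}. The function T/q is convex in T and is below 0.75 at both T = 2/9 and T = 1/3. Thus T < 0.86q.

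For k = K we have r_K = 0 and m_K′(0) = q/T > 1. So b_K = 0 and the term is non-negative.

For k < K, Lemmas 1 and 2 give f_kS̄_k = Hφ_{r_k}, with H ≥ 0 non-decreasing. The term is then at least H(b_k)∫φ_{r_k}p_kD_k. Dropping ℓ and conditioning on v = 0, with a = ν_k/T,

$$\int\varphi_{r_k}p_kD_k\ \ge\ p_K(0)\,\mathbb E_\omega[1.86Xu_k-u_k^2-r_k\mid v=0]=p_K(0)(1-a)\big[(0.86+a)q-(1+a)T\big]\ge0.\qquad∎$$

### D. From the states to the estimate

*Proof of Theorems 1 and 3.* Take (T_*, ω_*) = (1/3, ω_c) for Theorem 1 and (2/9, 1/4) for Theorem 3. If T ≥ T_*, the propositions give R₁ + ωR₀ ≥ (1+ω)T_* at ω = 0 and ω = ω_*, hence for all ω in between. Therefore

$$\rho R_1+(1-\rho)R_0\ \ge\ \min\{1,\rho(1+\omega_*)\}\,T_*\ \ge\ \alpha T_* .$$

Since T₁ ≥ σ₁² = ρ/α > 2/3, Eq. (6) yields T_t ≥ T_* for all t.

It remains to exclude an accurate mean of inaccurate states. Suppose σ² ≤ 1/9, so that τ² ≥ 1/9. By Lemma 1,

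$$g'(u)\le g'(0),\qquad |g(u)|\ge g'(0)\,|u|\,e^{-9u^2/2}.$$

Hence E g(u)² ≥ c·g′(0)², where c = ρ·min_{σ≤1/3} E[(1+σZ)²e^{−9(1+σZ)²}] > 0. Stein's identity gives

$$\mathbb E(\eta(u)-X)^2=\sigma^2-2\sigma^2\mathbb Eg'+\mathbb Eg^2\ \ge\ \sigma^2-2\sigma^2g'(0)+c\,g'(0)^2\ \ge\ \sigma^2-\sigma^4/c .$$

Put σ_*² = min{1/9, c(1−α)}. If σ_t ≤ σ_*, then E_t ≥ ασ_t² = E_{t−1}. If σ_t > σ_*, as happens at t = 1, then E_t ≥ mmse(σ_*²). By induction, E_t ≥ mmse(σ_*²) > 0 for all t. ∎

## V. Conclusion

The advantage of ℓ₀ survey propagation over the LASSO depends on the amplitudes of the signal. At the level of state evolution, and with positive Parisi parameters, ASP can compress every finite-variance law of density ρ if and only if ρ < ρ_c. Further replica symmetry breaking cannot move this critical density beyond 4/5. On Gauss–Bernoulli signals, by contrast, a vanishing ridge and a diverging Parisi parameter remove the entire gap to Bayes-optimal AMP.

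The lower bounds use the relation τ² = V₀/α and the positivity and ordering of the Parisi parameters. They do not cover the simplified scheme ASPₒ of [1], whose smoothing is set by hand. Whether ρ_c remains the exact critical density for K ≥ 2 is left open.

## Appendix A: Monotonicity and sign lemmas

We use two standard facts. For b′ > b > 0, the ratios cosh(b′c)/cosh(bc) and sinh(b′c)/sinh(bc) increase in c > 0. Reweighting a law by a non-decreasing function does not decrease the mean of a non-decreasing function.

**Proof of Lemma 1.** For k < K put J_k = e^{s_{k+1}ψ_k} − 1. Then

$$-J_k'=\varphi_{\tau_{k+1}^2}*G,\qquad G=-(e^{s_{k+1}\psi_{k+1}})',$$

where G is odd and non-negative on (0,∞). We show by downward induction that

$$-J_k'(u)\,e^{u^2/(2r_k)}/u\quad\text{is non-decreasing.} \tag{12}$$

For k = K−1, this function is a positive mixture of the increasing functions sinh(uc/τ_K²)/u.

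For smaller k, G is a constant times −J′_{k+1}(1+J_{k+1})^{s_{k+1}/s_{k+2}−1}. The exponent is non-positive, so by induction G(c) = c·e^{−c²/(2r_{k+1})}H(c) with H non-decreasing. The convolution is then a constant times u·e^{−u²/(2r_k)}, multiplied by the mean of H under the density on c > 0 proportional to

$$c\,e^{-c^2/(2r_{k+1})-c^2/(2\tau_{k+1}^2)}\sinh(uc/\tau_{k+1}^2).$$

This mean is non-decreasing in u, which proves (12).

Integrating (12) from u to ∞ gives J_k(u) ≥ −r_kJ_k′(u)/u, so J_ke^{u²/(2r_k)} is non-decreasing. Now f_k = 1 − (1+J_k)^{−(1−s_k/s_{k+1})} is a concave function of J_k that vanishes at 0. Thus f_k/J_k is non-decreasing in u, and the first claim follows.

Next, g = −ψ₀′/A^{(0)} is a positive constant times −J₀′/(1+J₀). It is non-negative, and (12) with r₀ = τ² gives the last claim. Finally, let χ = 1 − ∏_k(1−f_k(u_k)). Equation (9), started at u₀ = u, gives g(u) = E[χv | u] = u·Ê_u[χ]. The chain is stochastically increasing and χ decreases in the path, so g(u)/u is non-increasing. ∎

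**Proof of Lemma 2.** Define Ŝ_k by E_ω[S_kX | u_k = b] = Ŝ_k(b)m_k(b) for b > 0. We show by induction that S̄_k is non-decreasing and Ŝ_k ≥ S̄_k. Both equal 1 at k = 0.

Given u_k = b, the variable |u_{k−1}| has a law P_b with density proportional to

$$p_{k-1}(c)\,e^{-c^2/(2\tau_k^2)}\cosh(bc/\tau_k^2).$$

Thus S̄_k(b) is the P_b-mean of the non-decreasing function (1−f_{k−1})S̄_{k−1}, and it is non-decreasing in b.

Similarly, Ŝ_k(b) is the mean of (1−f_{k−1})Ŝ_{k−1} under P_b reweighted by m_{k−1}(c)tanh(bc/τ_k²). This weight increases in c, and Ŝ_{k−1} ≥ S̄_{k−1}. Hence Ŝ_k ≥ S̄_k. ∎

**Proof of Lemma 3.** Write ν = ν_k and r = r_k. The function in the lemma has the sign of

$$cu\sinh(u/\nu)-(u^2+r)\big[\cosh(u/\nu)+\omega e^{1/(2\nu)}\big].$$

The coefficient of u^{2j} in this entire function is

$$\frac{2jc\nu-2j(2j-1)\nu^2-r}{\nu^{2j}(2j)!},$$

minus a non-negative amount when j = 0 or 1. The numerator is concave in j and non-positive at j = 0. So the positive coefficients have consecutive indices, and there are at most two sign changes. By Descartes' rule for power series, there are at most two positive zeros, counted with multiplicity. The function is negative for large u, so its positivity set is an interval. ∎

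## Appendix B: Recovery below ρ_c

The tuning rule and the constraint P(X ≠ 0) ≤ ρ are scale invariant, so we analyse one step with τ = 1.

The function ζ(u) = (1−u²)φ(u) is 1-Lipschitz, with ζ(0) = φ(0) and minimum −ω_cφ(0). Put c = φ(0)(1−ρ/ρ_c)/2 > 0. For every law of density at most ρ and every σ ≤ c,

$$\mathbb E\,\zeta(X+\sigma Z)\ge 2c-\sigma\ge c .$$

Fix μ > 0. For each θ, choose κ so that ∫(w−1) = μ. As θ → 0, the killing probability f₀ tends to f = μφ/(1+μφ), uniformly even after multiplication by 1+u². The final threshold moves x by at most θ. So the mean and variance of the survey converge, uniformly in u, to

$$u-g(u)\quad\text{and}\quad 1-f+f(1-f)u^2=1-g'(u),\qquad g=uf .$$

Here |g| ≤ μ, and g′ = μζ + O(μ²) uniformly in u.

In this limit the new variance is V₀ = 1 − E g′. Stein's identity gives the new error E = σ²(2V₀−1) + E g². For small μ, uniformly over the laws and over σ ≤ c,

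$$\tfrac12\le V_0\le1-\frac{c\mu}2,\qquad c^2V_0-E\ \ge\ c^2(1-V_0)-\mu^2\ \ge\ \frac{c^3\mu}4 .$$

By uniform convergence, some fixed θ > 0 therefore gives V₀ ≤ 1 − cμ/4 and E ≤ c²V₀.

Take α ∈ (1−cμ/4, 1) and the initial value V₀ = c^{−2}, so that σ₁ ≤ cτ₁. The two inequalities show that σ_t ≤ cτ_t for all t, and that τ²_{t+1} ≤ τ_t²(1−cμ/4)/α. Hence E_t ≤ αc²τ²_{t+1} tends to zero geometrically. This proves Theorem 2. ∎

## Appendix C: The limit of large Parisi parameter

We prove by induction that, as s → ∞,

$$E_t\to e_t,\qquad V_0^t\to e_t,\qquad V_1^t\to\rho/(\alpha-\rho).$$

This holds at t = 0. Assume it at t−1, and put σ² = e_{t−1}/α > 0. By (3), A₁ → α−ρ and sA → 1/σ².

Write Â = A + 1/s and Â₁ = A₁ + 1/s. The survey with the ridge is (4) with κ = sÂ₁ and θ² = 2λ/Â₁, and with u and τ² replaced by

$$\hat u=\frac{Au}{\hat A}\to\frac u{1+\sigma^2},\qquad \hat\tau^2=\frac{A_0}{\hat A\hat A_1}\to\frac{\sigma^2}{1+\sigma^2}.$$

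We have θ → 0 and

$$\int(w-1)=e^{s\lambda}\sqrt{2\pi/\kappa}\;\mathbb P\big(|Z|\le\sqrt{2s\lambda}\big)-2\theta\ \longrightarrow\ \sqrt{2\pi}\,\frac{1-\rho}\rho .$$

The killing odds J = φ_{τ̂²} ∗ (w−1), evaluated at û, therefore converge to

$$\frac{1-\rho}{\rho}\sqrt{\frac{1+\sigma^2}{\sigma^2}}\;\exp\Big[-\frac{u^2}{2\sigma^2(1+\sigma^2)}\Big].$$

These are the posterior odds of X = 0 given X + σZ = u. The surviving part of the survey converges to N(u/(1+σ²), σ²/(1+σ²)), which is the posterior given X ≠ 0. Since |x| ≤ |v| in the killed-walk representation, dominated convergence shows that E_t and V₀ᵗ both tend to mmse(σ²) = e_t, and that P(x ≠ 0) → ρ.

Finally, differentiating the potential twice gives

$$\Phi''-s\,\mathrm{Var}(x\mid u)=\frac{\mathbb P(x\ne0\mid u)+\theta\,[\pi_u(\theta)+\pi_u(-\theta)]}{\hat A_1},$$

where π_u is the reweighted density of v. Since w(±θ) = 1 and w ≥ 1, we have π_u(±θ) ≤ (2πτ̂²)^{−1/2}. The second term thus vanishes uniformly, and V₁ᵗ → ρ/(α−ρ). This closes the induction and proves Theorem 4. ∎

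## References

1. D. Barbier, C. Lucibello, L. Saglietti, F. Krzakala, L. Zdeborová, *The phase diagram of compressed sensing with ℓ₀-norm regularization*, arXiv:2408.08319.
2. D. Donoho, A. Maleki, A. Montanari, *Message-passing algorithms for compressed sensing*, PNAS 106, 18914 (2009).
3. D. Amelunxen, M. Lotz, M. McCoy, J. Tropp, *Living on the edge*, Inf. Inference 3, 224 (2014).
4. F. Krzakala, M. Mézard, F. Sausset, Y. Sun, L. Zdeborová, *Statistical-physics-based reconstruction in compressed sensing*, Phys. Rev. X 2, 021005 (2012).
5. M. Celentano, A. Montanari, Y. Wu, *The estimation error of general first order methods*, COLT 2020, arXiv:2002.12903.
6. F. Antenucci, F. Krzakala, P. Urbani, L. Zdeborová, *Approximate survey propagation for statistical inference*, J. Stat. Mech. (2019) 023401.
7. C. Lucibello, L. Saglietti, Y. Lu, *Generalized approximate survey propagation for high-dimensional estimation*, ICML 2019.
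8. X. Gu, A. Sakata, T. Obuchi, *Perfect reconstruction of sparse signals using nonconvexity control and one-step RSB message passing*, arXiv:2512.17426.
9. K. Morita, F. Ricci-Tersenghi, M. Ohzeki, *Phase transition in compressed sensing using log-sum penalty and adaptive smoothing*, arXiv:2604.13511.
10. D. Donoho, I. Johnstone, A. Montanari, *Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising*, IEEE Trans. Inf. Theory 59, 3396 (2013).
11. L. Zheng, A. Maleki, H. Weng, X. Wang, T. Long, *Does ℓp-minimization outperform ℓ₁-minimization?*, IEEE Trans. Inf. Theory 63, 6896 (2017).
12. M. Bayati, A. Montanari, *The dynamics of message passing on dense graphs, with applications to compressed sensing*, IEEE Trans. Inf. Theory 57, 764 (2011).
13. C. Soussen, J. Idier, D. Brie, J. Duan, *From Bernoulli–Gaussian deconvolution to sparse signal restoration*, IEEE Trans. Signal Process. 59, 4572 (2011).
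14. S. Karlin, *Total Positivity*, Stanford University Press (1968).
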